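# Learning SUBSEQ(A) with infinitely many anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a language $A$, let SUBSEQ($A$) be the set of subsequences of its members. Fenner, Gasarch, and Postow showed that a machine learning a DFA for SUBSEQ($A$) from the characteristic sequence of $A$ gains nothing from being allowed finitely many errors. We determine how far this collapse extends, over alphabets with at least two letters.

Fix an integer $d\ge1$, and allow the final DFA $(a+o(1))n^d/d!$ errors on the strings of length at most $n$. For $d=1$ this adds no learning power if and only if $a<1/2$. For every $d$, the power increases with $a$ exactly at the positive fractional Chebyshev radii of binary codes. These form a discrete set of rationals that begins
$$\tfrac12,\ 1,\ \tfrac32,\ \tfrac74,\ 2,\ \tfrac{13}6,\ \tfrac94,\ \tfrac73,\ \tfrac52 .$$
For these error bounds we also characterize the trade-off with teams in which one member must succeed, and the relation to behaviorally correct learning. Discreteness can fail for exponential bounds: over three or more letters, the bound $\alpha2^n$ gives a different learning criterion for every real $\alpha>0$.

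## §1. Introduction

Throughout, $\Sigma$ is a finite alphabet containing $0$ and $1$.

**Definition 1.1.** Write $u\preceq w$ if $u$ results from $w$ by deleting zero or more letters. Put $\mathrm{SUBSEQ}(A)=\{u:(\exists w\in A)\,[u\preceq w]\}$. A language $S$ is *closed* if $\mathrm{SUBSEQ}(S)=S$.

**Theorem 1.2** (Higman [7]). *If $S$ is closed, then the set $\mathrm{os}(S)$ of $\preceq$-minimal strings outside $S$ is finite. In particular, $\mathrm{SUBSEQ}(A)$ is regular for every $A$.*

Fenner, Gasarch, and Postow [6] studied machines that read $A$ and converge to a DFA for $\mathrm{SUBSEQ}(A)$. They call the resulting criterion SUBSEQ-EX. Its most visible difference from ordinary inductive inference concerns errors, or *anomalies*. For programs, each additional anomaly increases learning power [3]. For $\mathrm{SUBSEQ}(A)$, any finite number of anomalies can be removed. With a star denoting finitely many anomalies, this reads as follows.

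**Theorem 1.3** ([6, Theorem 5.17]). $\text{SUBSEQ-EX}^*=\text{SUBSEQ-EX}$.

How many more anomalies can be removed? There is a limit. For every $A\subseteq0^*$, the language $(00)^*$ differs from $\mathrm{SUBSEQ}(A)$ on $n/2+O(1)$ strings of length at most $n$. Yet the class of all subsets of $0^*$ is not in SUBSEQ-EX [6, Corollary 5.4].

We show that the constant $1/2$ in this example is optimal. We then construct examples for all the later thresholds of polynomial size, and prove that there are no others.

## §2. Inductive inference with infinitely many anomalies

**Notation 2.1.** Let $\#_L(n)$ be the number of strings in $L$ of length at most $n$. For an integer $d\ge1$ put
$$\mu_d(L)=\limsup_{n\to\infty}\frac{\#_L(n)}{n^d/d!},\qquad \rho_d(K,L)=\mu_d(K\triangle L).$$
The distance $\rho_d$ takes values in $[0,\infty]$ and satisfies the triangle inequality.

As in [6], a learner receives the characteristic sequence of $A$ in length-lexicographic order and outputs minimal DFAs. We identify a DFA with its language.

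**Definition 2.2.** Let $a\ge0$ be real. A class $\mathcal A$ is in $\mathrm{EX}\langle d,a\rangle$ if some learner, on each $A\in\mathcal A$, converges to a DFA $H$ with
$$\rho_d(H,\mathrm{SUBSEQ}(A))\le a.$$
It is in $\mathrm{BC}\langle d,a\rangle$ if some learner, on each $A\in\mathcal A$, eventually outputs only DFAs satisfying this inequality.

A subscript $c$ limits each learner to $c$ mind-changes. A prefix $[p,q]$ means that there are $q$ learners, of which at least $p$ succeed on each $A\in\mathcal A$. An infinite regular language has positive $\mu_1$, so Theorem 1.3 says that $\mathrm{EX}\langle1,0\rangle=\text{SUBSEQ-EX}$.

**Definition 2.3.** Let $\|\cdot\|$ be the $\ell_1$ norm. The *radius* of a nonempty set $X\subseteq\{0,1\}^N$ is
$$\mathrm{rad}(X)=\min_{h\in[0,1]^N}\ \max_{x\in X}\|x-h\|.$$
A minimizing $h$ is a *center* of $X$. Let $\mathcal R$ be the set of all radii, over all $N$ and $X$.

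This relaxation of the Chebyshev radius is used in list decoding by Alon, Bukh, and Polyanskiy [1].

*Remark.* Infinite error sets in the inference of programs were studied by Royer [9] and by Smith and Velauthapillai [11]. Their bounds on the density of errors give strict, densely ordered hierarchies. More recently, Cipriani, Ritter, and San Mauro [5] compared criteria for learning c.e. sets up to an equivalence relation. Our discrete hierarchy has a different source. The targets are closed, which forces their finite distances to be integers, while the hypotheses are arbitrary DFAs.

## §3. Summary of main results

Items 1–4 hold for every $d\ge1$.

1. For $b<a$,
$$\mathrm{EX}\langle d,b\rangle=\mathrm{EX}\langle d,a\rangle\iff(b,a]\cap\mathcal R=\emptyset$$
(Theorem 5.3). Each separation is witnessed by a class of decidable languages on which one fixed DFA meets the larger bound. In particular, Theorem 1.3 extends to $(a+o(1))n$ anomalies exactly when $a<1/2$.

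2. The set $\mathcal R$ consists of rationals. It has at least $2^{\Omega(a)}$ and at most $2^{O(a\log a)}$ elements below $a$ (Theorem 4.6).

3. There is an integer $T(a,b)$, defined by a game on finite sets of binary vectors, such that
$$[1,m]\mathrm{EX}\langle d,a\rangle\subseteq[1,m']\mathrm{EX}\langle d,b\rangle\iff m'\ge m\,T(a,b)$$
(Theorem 5.7). We have $T(a,b)=\lfloor2a\rfloor+1$ for $b<1/2$, and we evaluate $T$ to within one in general. This parallels Smith's trade-off for programs [10]. With finitely many anomalies, SUBSEQ-EX has no such trade-off [6, Theorem 5.34].

4. The BC hierarchy jumps exactly at the positive multiples of $1/2$, and
$$\mathrm{BC}\langle d,a\rangle\subseteq\mathrm{EX}\langle d,b\rangle\iff b\ge\lfloor2a\rfloor$$
(Theorem 5.9). Thus the equivalence of BC and EX in [6, Proposition 5.19] persists exactly when $a<1/2$.

5. Over two letters, the error bounds $f\to\infty$ for which $f(n)/2^n$ has a limit in $[0,\infty]$ give a hierarchy of order type $\omega^2+2$ (Theorem 6.2). Over three or more letters the hierarchy contains a copy of the real line (Theorem 6.3).

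## §4. Definitions and first results

Fix $d\ge1$. Call $L$ *null* if $\mu_d(L)=0$. Write $K\approx L$ if $K\triangle L$ is null, and $K=^*L$ if it is finite. Binary vectors are ordered coordinatewise, and the *weight* of a vector is its number of ones.

### 4.1. Regular languages and learners

We use three known facts.

- From a DFA one can decide whether its language $S$ is closed and, if so, compute $\mathrm{os}(S)$ [6, Proposition 4.15].
- All but finitely many members of a closed set $S$ have infinitely many supersequences in $S$ [6, Proposition 6.6].
- If $L$ is infinite and regular, then either $\#_L$ grows exponentially or $\#_L(n)=\gamma n^k+O(n^{k-1})$ for an integer $k\ge1$ and a rational $\gamma>0$. The case that applies, and $k$ and $\gamma$, are computable from a DFA.

The last fact comes from the standard analysis of regular languages of polynomial density; see [12]. In a trimmed DFA, either some state lies on two simple cycles, or $L$ is a finite disjoint union of unambiguous products $u_0v_1^*u_1\cdots v_j^*u_j$. Such a product has asymptotically $n^j/(j!\prod|v_i|)$ strings of length at most $n$. Thus, for regular $L$, the value $\mu_d(L)$ is a true limit, is rational or infinite, and is computable.

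A *segment* is a finite initial part of a characteristic sequence. By bounding running time, we regard a learner $M$ as a total computable function on segments, with value "?" before its first conjecture.

Let $S$ be closed. A segment or language is an *$S$-extension* of a segment $\sigma$ if it extends $\sigma$ and all its members beyond $\sigma$ belong to $S$. We say that $M$ is *$S$-locked* at $\sigma$ if it is constant on the finite $S$-extensions of $\sigma$.

**Observation 4.1.** *Suppose $A$ is an $S$-extension of a segment and, for infinitely many $n$, contains every string in $S$ of length $n$. Then $\mathrm{SUBSEQ}(A)=^*S$.*

*Proof.* Since $A-S$ is finite, so is $\mathrm{SUBSEQ}(A)-S$. If $w$ has infinitely many supersequences in $S$, then by closure it has one of every length at least $|w|$. So $w\in\mathrm{SUBSEQ}(A)$. ⊣

The next lemma adapts the locking-sequence argument of Blum and Blum [2].

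**Lemma 4.2.** *Let $\mathcal M$ be a finite set of learners, $S$ a closed set, and $\sigma$ a segment. There are a finite $S$-extension $\sigma'$ of $\sigma$ and a decidable $S$-extension $A$ of $\sigma'$ such that $\mathrm{SUBSEQ}(A)=^*S$ and every $M\in\mathcal M$ that converges on $A$ is $S$-locked at $\sigma'$.*

*Proof.* Choose $\sigma'$ to maximize the number of locked learners. Being locked is preserved by $S$-extension, so no other learner is locked at any $S$-extension of $\sigma'$.

Build $A$ from $\sigma'$ in stages. In each stage, for each unlocked learner in turn, search for an $S$-extension that changes its output, and adopt it. Then pass to an $S$-extension containing all strings in $S$ of some new length. Every search halts, so $A$ is decidable. The unlocked learners diverge on $A$, and Observation 4.1 applies. ⊣

### 4.2. The set of radii

For $x\in\{0,1\}^N$ and $h\in[0,1]^N$,
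$$\|x-h\|=\sum_i(x_i+h_i-2x_ih_i).\tag{1}$$
Hence $\mathrm{rad}(X)$ is the value of a linear program. It is rational, and it can be computed together with a rational center. Complementing a coordinate or adding a constant coordinate preserves the radius. The full cube $\{0,1\}^N$ has radius $N/2$.

We first bound the denominator of a radius independently of $N$. The minimax step below is used in [1]. The conclusion resembles the discreteness theorem of Chung, Füredi, Garey, and Graham [4] for fractional covering numbers of hypergraphs of bounded rank.

**Lemma 4.3.** *Every $r\in\mathcal R$ is an integer multiple of $1/(2\Delta)$, where $\Delta$ is a positive integer and $\Delta\le(k+1)^{(k+1)/2}/2^k$ for some integer $0\le k\le2r$.*

*Proof.* Let $r=\mathrm{rad}(X)$. Choose a center $h$ such that $(h,r)$ is a vertex of the polyhedron
$$\{(h,s):h\in[0,1]^N,\ \|x-h\|\le s\text{ for all }x\in X\}.$$
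Put $F=\{i:0<h_i<1\}$ and $k=|F|$.

By the minimax theorem there is a probability distribution on $X$ whose expected distance from every point of $[0,1]^N$ is at least $r$. The point $h$ attains this minimum. Let $p_i$ be the probability that $x_i=1$. By (1), the minimum equals $\sum_i\min(p_i,1-p_i)$, and $p_i=1/2$ for $i\in F$. Thus $k\le2r$.

Since $(h,r)$ is a vertex, there are $x^0,\dots,x^k\in X$ at distance exactly $r$ from $h$ whose restrictions $x^j_F$ to $F$ are affinely independent. Complement coordinates so that $x^0_F=0$, and write
$$(\tfrac12,\dots,\tfrac12)=\sum_{j=0}^k\lambda_jx^j_F,\qquad\sum_{j=0}^k\lambda_j=1.$$
Let $\Delta=|\det(x^1_F,\dots,x^k_F)|$, with $\Delta=1$ if $k=0$. By Cramer's rule, each $\lambda_j$ is a multiple of $1/(2\Delta)$. By (1),
$$r=\sum_j\lambda_j\|x^j-h\|=\frac k2+\sum_j\lambda_j\sum_{i\notin F}|x^j_i-h_i|.$$
The inner sums are integers. The stated bound on $\Delta$ is Hadamard's bound for $0$–$1$ matrices. ⊣

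**Lemma 4.4.** *In a finite probability space, let $B_1,\dots,B_N$ be events of probability $1/2$, not necessarily distinct. Let $E$ have probability $\theta\le1/2$. Suppose $\mathbf1_E-\sum_i\lambda_i\mathbf1_{B_i}$ is constant for some $\lambda_i\in[-1,1]$. Then $N/2+\theta\in\mathcal R$.*

*Proof.* Let $X$ be the range of $(\mathbf1_{B_1},\dots,\mathbf1_{B_N},\mathbf1_E)$. The expected distance of this random vector from any point of $[0,1]^{N+1}$ is at least $N/2+\theta$. Its distance from $(\frac{1+\lambda_1}2,\dots,\frac{1+\lambda_N}2,0)$ is
$$\frac N2-\sum_i\lambda_i\bigl(\mathbf1_{B_i}-\tfrac12\bigr)+\mathbf1_E.$$
This is constant, so it equals its expectation $N/2+\theta$. ⊣

**Lemma 4.5.** *For every integer $k\ge0$, every multiple of $2^{-k-1}$ that is at least $k+1/2$ belongs to $\mathcal R$.*

*Proof.* Take points $p_j,q_j$ for $1\le j\le k+1$. Give $p_j$ and $q_j$ mass $2^{-j-1}$ each for $j\le k$, and mass $2^{-k-1}$ each for $j=k+1$. Put $P=\{p_1,\dots,p_{k+1}\}$ and $Q_j=\{q_j,\dots,q_{k+1}\}$. The following $2k+1$ events have probability $1/2$:
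$$Q_1,\qquad B_j=(P-\{p_j\})\cup\{q_j\},\qquad B'_j=(P-\{p_j\})\cup Q_{j+1}\qquad(1\le j\le k).$$

Any multiple $\theta$ of $2^{-k-1}$ in $[0,1/2)$ is the probability of some $E\subseteq\{q_1,\dots,q_k\}$. Let $\epsilon_j=\mathbf1_E(q_j)$ and $\theta_j=\Pr(E\mid Q_j)$. Then $\theta_{k+1}=0$ and $\theta_j=(\epsilon_j+\theta_{j+1})/2$. Evaluating at each point and telescoping gives
$$\mathbf1_E=\theta_1\mathbf1_{Q_1}+\sum_{j=1}^k\frac{\epsilon_j-\theta_{j+1}}2\,\bigl(\mathbf1_{B_j}-\mathbf1_{B'_j}\bigr).$$
By Lemma 4.4, $k+1/2+\theta\in\mathcal R$. Each further copy of $Q_1$, taken with coefficient $0$, adds $1/2$. ⊣

**Theorem 4.6.** *The set $\mathcal R\cap[0,a]$ is finite for each $a$. As $a\to\infty$, its size is at least $2^{\Omega(a)}$ and at most $2^{O(a\log a)}$. Moreover,*
$$\mathcal R\cap[0,\tfrac52]=\{0,\tfrac12,1,\tfrac32,\tfrac74,2,\tfrac{13}6,\tfrac94,\tfrac73,\tfrac52\}.$$

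*Proof.* The size bounds follow from Lemmas 4.3 and 4.5. Lemma 4.3 gives $\Delta=1$ for $r<3/2$, $\Delta\le2$ for $r<2$, and $\Delta\le3$ for $r<5/2$. This leaves only the listed values. A singleton has radius $0$, and Lemma 4.5 supplies the others except $13/6$ and $7/3$.

For these two, give a point $z_0$ mass $1/3$ and points $z_1,\dots,z_4$ mass $1/6$ each. Put $B_i=\{z_1,\dots,z_4\}-\{z_i\}$ and $s=\frac13\sum_{i=1}^4\mathbf1_{B_i}$. Then $\mathbf1_{\{z_1\}}=s-\mathbf1_{B_1}$ and $\mathbf1_{\{z_0\}}=1-s$. Apply Lemma 4.4. ⊣

We write $\lfloor a\rfloor_{\mathcal R}$ for the largest radius not exceeding $a$.

### 4.3. Coordinates for closed languages

We now show that the closed languages near a given one behave like vertices of a finite cube.

**Definition 4.7.** A *pattern of dimension $j\ge0$* is an expression
$$P=u_0c_1^+u_1\cdots c_j^+u_j\qquad(u_i\in\Sigma^*,\ c_i\in\Sigma)$$
such that each displayed $c_i$ differs from its neighbors in the string $u_0c_1u_1\cdots c_ju_j$. We also write $P$ for its language, and $P[t]$ for the subset in which all $j$ exponents are at least $t$. A *cell* is a pattern of dimension $d$.

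A *run* is a maximal block of equal letters. The displayed blocks of a pattern are runs, so different exponents give different strings. This has the following consequences.

- Patterns of dimension less than $d$ are null. If $P$ has larger dimension than $d$, then $\mu_d(P[t])=\infty$.
- If $P$ is a cell, then $\mu_d(P[t])=1$ and $P[t]\approx P$.
- If $P,Q$ are distinct cells, then $P[t]\cap Q[t]=\emptyset$ for large $t$, because the displayed runs are then exactly the runs of length at least $t$.
- If $S$ is closed and $P$ is a cell, then $P\subseteq S$ or $P\cap S$ is null. Indeed, a member of $P-S$ stays outside $S$ when its exponents increase.

A *frame* consists of distinct cells $P_1,\dots,P_N$ and a regular set $U$ disjoint from them. Given a frame, put
$$L_x=U\cup\bigcup_{x_i=1}P_i\qquad(x\in\{0,1\}^N).$$
Then $\rho_d(L_x,L_y)=\|x-y\|$. For closed $S$, define $x(S)\in\{0,1\}^N$ by letting $x(S)_i=1$ iff $P_i\subseteq S$. This vector is computable from a DFA for $S$ and is monotone in $S$.

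**Lemma 4.8.** *Fix a frame.*

1. *From a rational $h\in[0,1]^N$ one can compute a DFA $H_h$ with $\rho_d(H_h,L_x)=\|h-x\|$ for all $x$.*
2. *From a DFA $H$ one can compute a rational $h\in[0,1]^N$ with $\|h-x\|\le\rho_d(H,L_x)$ for all $x$.*

*Proof.* Take $t$ so large that the sets $P_i[t]$ are disjoint. For (1), write $h_i=p_i/q$. Let $H_h$ consist of $U$ and, for each $i$, the strings of $P_i[t]$ whose first exponent has residue less than $p_i$ modulo $q$. For (2), put $h_i=\mu_d(H\cap P_i[t])$. In both cases $P_i[t]$ contributes exactly $|h_i-x_i|$ to the distance. In case (1), the rest of the symmetric difference is null. ⊣

**Lemma 4.9.** *From a DFA for a closed set $S_0$ and an integer $D\ge0$, one can compute a frame such that $S\approx L_{x(S)}$ for every closed $S$ with $\rho_d(S,S_0)\le D$. In particular, every finite distance between closed sets is an integer.*

*Proof.* For a finite set $O$ of strings, let $G_O$ be the automaton that records, for each $z\in O$, the longest prefix of $z$ that is a subsequence of the input so far. The number of state changes on any input is at most the total length of $O$. Call an input position *idle* if reading it leaves the state unchanged. If $\mathrm{os}(S)\subseteq O$, then the final state determines membership in $S$.

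Let $K$ be the total length of $\mathrm{os}(S_0)$. List as $P_1,\dots,P_N$ all cells whose words $u_i$ all have length less than $(K+1)(D+3)$. Put $U=S_0-\bigcup_iP_i$.

Let $S$ be closed with $\rho_d(S,S_0)\le D$. Each $P_i$ is contained in $S$ or meets it in a null set. So it suffices to prove that $(S\triangle S_0)-\bigcup_iP_i$ is null.

*Step 1: finitely many patterns cover $S\triangle S_0$.* Let $O=\mathrm{os}(S)\cup\mathrm{os}(S_0)$ have total length $K'$, and run $G_O$ on some $w\in S\triangle S_0$. Suppose $w=uee'v$, where $e\ne e'$ are letters in idle positions. Then $u\{e,e'\}^*v\subseteq S\triangle S_0$, which makes the distance infinite. So each boundary between runs is adjacent to a non-idle position, and $w$ has at most $2K'+1$ runs.

Put $t=K'+1$. A run of length at least $t$ has an idle position among its first $t$, and its later positions are then idle too. Changing its length to any other value at least $t$ therefore preserves the state reached. Displaying these runs of $w$ gives a pattern $P$ such that $w\in P[t]$ and either
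$$P[t]\subseteq S-S_0\qquad\text{or}\qquad P[t]\subseteq S_0-S.\tag{2}$$
Only finitely many patterns arise. None has dimension greater than $d$, and those of smaller dimension are null.

*Step 2: each cell $P$ satisfying (2) is on the list.* Suppose some word $u_i$ of $P$ has length at least $(K+1)(D+3)$. Now run the automaton $G_{\mathrm{os}(S_0)}$. Since $t>K$, its state just before $u_i$ is the same for all members of $P[t]$. At most $K$ positions of $u_i$ are non-idle, so some $D+2$ consecutive positions are idle. They spell $eye'$, where $e,e'$ are letters and $|y|=D$.

If $P[t]\subseteq S-S_0$, replace $y$ by each of its $D+1$ prefixes. If $P[t]\subseteq S_0-S$, replace $y$ by each of $y,ye,\dots,ye^D$. The first and last letters of $u_i$ are retained, so we obtain $D+1$ distinct cells $Q$.

These replacements only delete or insert self-loops of $G_{\mathrm{os}(S_0)}$, so they do not affect membership in $S_0$. Since $S$ is closed, deletion keeps strings inside $S$ and insertion keeps them outside. Thus $Q[t]\subseteq S\triangle S_0$ for all $D+1$ cells. This gives $\rho_d(S,S_0)\ge D+1$, a contradiction. ⊣

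**Proposition 4.10.** *Fix a real $a\ge0$. There is an algorithm that halts on every DFA $H$ within distance $a$ of some closed set, and then outputs a frame and a nonempty $X\subseteq\{0,1\}^N$ such that*

1. *$\mathrm{rad}(X)\le\lfloor a\rfloor_{\mathcal R}$, and*
2. *every closed $S$ with $\rho_d(H,S)\le a$ satisfies $x(S)\in X$ and $S\approx L_{x(S)}$.*

*Proof.* By Theorem 4.6 there is a rational $a'\ge a$ with no radius in $(a,a']$. Search for a closed $S_0$ with $\rho_d(H,S_0)\le a'$. Apply Lemma 4.9 with $D=\lceil2a'\rceil$, and obtain $h$ from Lemma 4.8(2). Let $X=\{x:\|x-h\|\le a'\}$. Then (2) holds, and $\mathrm{rad}(X)\le a'$, which implies (1). ⊣

### 4.4. The witness classes

Conversely, every cube occurs among the closed binary languages. Let $Z=0^*1^*0^*\cdots$ and $Z'=0^+1^+0^+\cdots$ each have $d-1$ alternating factors. If $d=1$, both consist of the empty string. For $x\in\{0,1\}^N$ define
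$$W_x=\bigcup_{i+j\le N}1^i0^*1^jZ\ \cup\ \bigcup_{i:\,x_i=1}1^i0^*1^{N+1-i}Z.$$
These sets are closed, and $x\le y$ implies $W_x\subseteq W_y$.

Take $U=W_{0^N}$ and $P_i=1^i0^+1^{N+1-i}Z'$ for $1\le i\le N$. A string of $P_i$ has $d+2$ runs. Hence it lies in $1^{i'}0^*1^{j'}Z$ only when $(i',j')=(i,N+1-i)$, and we have a frame. The strings of $1^i0^*1^{N+1-i}Z$ with a zero exponent form a null set, so $W_x\approx L_x$.

**Definition 4.11.** For $X\subseteq\{0,1\}^N$, let $\mathcal C_X$ be the class of decidable $A$ such that $\mathrm{SUBSEQ}(A)=^*W_x$ for some $x\in X$.

If $h$ is a rational center of $X$, then the learner that always outputs $H_h$ shows that
$$\mathcal C_X\in\mathrm{EX}_0\langle d,\mathrm{rad}(X)\rangle.\tag{3}$$

## §5. Main results

### 5.1. Anomalies

Any error bound can be rounded down to a radius at no cost.

**Theorem 5.1.** *For every $a\ge0$, $\mathrm{EX}\langle d,a\rangle=\mathrm{EX}\langle d,\lfloor a\rfloor_{\mathcal R}\rangle$. The equality also holds with any fixed team parameters and mind-change bound on both sides.*

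*Proof.* Run the algorithm of Proposition 4.10 on a learner's current conjecture $H$. If it halts, compute a rational center $h$ of $X$ and output $H_h$. While waiting, keep the previous output. Restart whenever the learner changes its mind.

Each conjecture causes at most one new conjecture. If the final $H$ is within distance $a$ of $S=\mathrm{SUBSEQ}(A)$, then the algorithm halts on $H$, and
$$\rho_d(H_h,S)=\|h-x(S)\|\le\lfloor a\rfloor_{\mathcal R}.$$
For a team, treat each member separately. ⊣

No further rounding is possible.

**Lemma 5.2.** *If $1^N\in X\subseteq\{0,1\}^N$ and $b<\mathrm{rad}(X)$, then $\mathcal C_X\notin\mathrm{EX}\langle d,b\rangle$.*

*Proof.* Suppose $M$ learns $\mathcal C_X$ with bound $b$. Apply Lemma 4.2 with $S=W_{1^N}$ and the empty segment. The resulting $A$ is in $\mathcal C_X$, so $M$ is $S$-locked at $\sigma'$ on some DFA $H$.

For $x\in X$, let $A_x$ follow $\sigma'$ and then agree with $W_x$. This is an $S$-extension of $\sigma'$, and $\mathrm{SUBSEQ}(A_x)=^*W_x$ by Observation 4.1. So $A_x\in\mathcal C_X$ and $M$ converges to $H$ on it. Thus $\rho_d(H,W_x)\le b$ for all $x\in X$. Lemma 4.8(2) now gives $\mathrm{rad}(X)\le b$, a contradiction. ⊣

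**Theorem 5.3.** *For $0\le b<a$,*
$$\mathrm{EX}\langle d,b\rangle=\mathrm{EX}\langle d,a\rangle\iff(b,a]\cap\mathcal R=\emptyset.$$
*In particular, $\mathrm{EX}\langle1,a\rangle=\text{SUBSEQ-EX}$ if and only if $a<1/2$.*

*Proof.* If $(b,a]$ contains no radius, use Theorem 5.1. Otherwise choose $X$ with $b<\mathrm{rad}(X)\le a$. After complementing coordinates we may assume $1^N\in X$. Then $\mathcal C_X$ separates the two criteria, by (3) and Lemma 5.2. The last assertion follows from Theorems 1.3 and 4.6. ⊣

Clearly $\mathrm{EX}\langle d,a\rangle\subseteq\mathrm{EX}\langle d+1,0\rangle$ for all $a$. So the criteria $\mathrm{EX}\langle d,r\rangle$ with $r\in\mathcal R$ increase strictly in the lexicographic order on $(d,r)$. They form a chain of type $\omega^2$.

### 5.2. Anomalies and teams

Consider the following game on a set of binary vectors. One player selects a point $y$. The other covers it by a set of radius at most $b$. Play continues on the uncovered points below $y$, until none remain. The first player wants many rounds and the second wants few.

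**Definition 5.4.** For $X\subseteq\{0,1\}^N$ put $X_{\le y}=\{x\in X:x\le y\}$. Define $v_b(\emptyset)=0$ and, for nonempty $X$,
$$v_b(X)=1+\max_{y\in X}\ \min_Y\ v_b(X_{\le y}-Y).$$
Here $Y$ ranges over the *admissible* sets, those with $y\in Y\subseteq X$ and $\mathrm{rad}(Y)\le b$. Let $T(a,b)$ be the supremum of $v_b(X)$ over all $N$ and all nonempty $X$ of radius at most $a$.

**Proposition 5.5.** *Let $s=\lfloor b\rfloor+1$ and $q=\lfloor2a/s\rfloor$. Then $q\le T(a,b)\le q+1$. If $b<1/2$, then $T(a,b)=\lfloor2a\rfloor+1$.*

*Proof.* The second player can always take for $Y$ the remaining points within distance $\lfloor b\rfloor$ of $y$. The weight of the selected point then falls by at least $s$ per round. Weights in a set of radius at most $a$ differ by at most $2a$, so there are at most $q+1$ rounds.

For the lower bound we prove the following by induction on $j\ge1$: if $X$ contains a point $y$ of weight $js$ and every $x\le y$ of weight at most $(j-1)s$, then $v_b(X)\ge j$. The case $j=1$ is trivial.

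For $j\ge2$, select $y$ and let $Y$ be admissible. Deleting two disjoint sets of $s$ ones from $y$ gives two points at distance $2s>2b$ from each other. One of them, say $y'$, is outside $Y$. Every $x\le y'$ of weight at most $(j-2)s$ is at distance at least $2s$ from $y$, so it too is outside $Y$. The induction hypothesis therefore applies to $X_{\le y}-Y$. Taking $X=\{0,1\}^{qs}$, which has radius at most $a$, gives $T(a,b)\ge q$.

If $b<1/2$, admissible sets are singletons. Then $v_b(X)$ is the size of a longest chain in $X$, and the cube of dimension $\lfloor2a\rfloor$ attains the upper bound. ⊣

**Lemma 5.6.** *If $\mathcal C_X\in[1,m]\mathrm{EX}\langle d,b\rangle$, then $m\ge v_b(X)$.*

*Proof.* We prove a stronger statement by induction on $|X|$. Let $z$ be an upper bound for $X$, and let $\sigma$ be a segment. Suppose every $W_z$-extension of $\sigma$ in $\mathcal C_X$ is learned, with bound $b$, by some member of a finite set $\mathcal M$. Then $|\mathcal M|\ge v_b(X)$.

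The case $X=\emptyset$ is trivial. Otherwise let $y$ attain the maximum in Definition 5.4. Apply Lemma 4.2 to $\mathcal M$, $W_y$, and $\sigma$. Some $M\in\mathcal M$ succeeds on the resulting language, so $M$ is $W_y$-locked at $\sigma'$ on a DFA $H$ with $\rho_d(H,W_y)\le b$.

By Lemma 4.8(2), the set $Y=\{x\in X:\rho_d(H,W_x)\le b\}$ is admissible. Put $X'=X_{\le y}-Y$. The learner $M$ fails on every $W_y$-extension of $\sigma'$ in $\mathcal C_{X'}$. These languages are $W_z$-extensions of $\sigma$, so each is learned by another member of $\mathcal M$. By induction,
$$|\mathcal M|-1\ge v_b(X')\ge v_b(X)-1.\qquad\dashv$$

**Theorem 5.7.** *For all reals $a,b\ge0$ and integers $m,m'\ge1$,*
$$[1,m]\mathrm{EX}\langle d,a\rangle\subseteq[1,m']\mathrm{EX}\langle d,b\rangle\iff m'\ge m\,T(a,b).$$

*Proof.* For sufficiency, we replace each learner by $T=T(a,b)$ learners. Suppose the given learner converges on $A$ to a DFA within distance $a$ of $S=\mathrm{SUBSEQ}(A)$. Proposition 4.10 yields, in the limit, a frame and a set $X_1$ with $S\approx L_{x(S)}$, $x(S)\in X_1$, and $v_b(X_1)\le T$.

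Fix an effective list of all closed sets. For $j=1,\dots,T$, make the following definitions as long as they make sense.

1. Let $S_j$ be the first closed set with $A\subseteq S_j$ and $x(S_j)\in X_j$. Put $y_j=x(S_j)$.
2. Among the admissible subsets of $X_j$ for $y_j$, let $Y_j$ be the first that minimizes $v_b((X_j)_{\le y_j}-Y_j)$.
3. Put $X_{j+1}=(X_j)_{\le y_j}-Y_j$.

Step 1 can be carried out in the limit, because a failure of $A\subseteq S_j$ is eventually observed. Step 2 is computable, because $b$ may be replaced by the rational $\lfloor b\rfloor_{\mathcal R}$. So whenever $Y_j$ is defined, the $j$th new learner can converge to $H_h$ for a rational center $h$ of $Y_j$.

If $x(S)\in X_j$, then $S_j$ exists, since $S$ is a candidate. Also $S\subseteq S_j$, so $x(S)\le y_j$. Thus either $x(S)\in Y_j$ and the $j$th learner succeeds, or $x(S)\in X_{j+1}$. As $v_b(X_{j+1})<v_b(X_j)$, one of the $T$ learners succeeds.

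For necessity, we first record an inequality. If every point of $V'$ lies below every point of $V$, at distance more than $2b$, then
$$v_b(V\cup V')\ge v_b(V)+v_b(V').\tag{4}$$
To see this, induct on $|V|$, the empty case being trivial. Select a point $y$ that is optimal for $V$. Any admissible $Y$ misses $V'$, so the remaining set is $(V_{\le y}-Y)\cup V'$, and the induction hypothesis applies.

Now take $X\subseteq\{0,1\}^N$ with $\mathrm{rad}(X)\le a$ and $v_b(X)=T$, and take an integer $g>2b$. For $1\le j\le m$ let
$$X^j=\{1^{(j-1)(N+g)}\,x\,0^{g+(m-j)(N+g)}:x\in X\},$$
and let $X^*=\bigcup_jX^j$. Each $X^j$ has the same radius and game value as $X$. By (3), $m$ constant learners put $\mathcal C_{X^*}$ in $[1,m]\mathrm{EX}\langle d,a\rangle$. By (4), $v_b(X^*)\ge mT$. Lemma 5.6 completes the proof. ⊣

Without anomalies, the power of a $[p,q]$ team depends only on $\lfloor q/p\rfloor$ [6, Lemma 5.31], as in the theorem of Pitt and Smith [8]. This too has a limit.

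**Proposition 5.8.** $[3,4]\mathrm{EX}_0\langle d,1\rangle\not\subseteq\mathrm{EX}\langle d,1\rangle$.

*Proof.* Let $X=\{111,100,010,001\}$. Each coordinate equals $1$ in exactly two members, so $\mathrm{rad}(X)=3/2$. By Lemma 5.2, $\mathcal C_X\notin\mathrm{EX}\langle d,1\rangle$. Each member of $X$ is at distance $1$ from three of the other four vertices of the cube. Use the constant learners $W_y$ for those four vertices $y$. ⊣

### 5.3. Behaviorally correct learning

A BC learner need not settle on a center, and its hierarchy is coarser.

**Theorem 5.9.** *Let $a,b\ge0$ and $D=\lfloor2a\rfloor$.*

1. *$\mathrm{BC}\langle d,a\rangle\subseteq\mathrm{EX}\langle d,b\rangle$ if and only if $b\ge D$.*
2. *Each of the inclusions $\mathrm{BC}\langle d,a\rangle\subseteq\mathrm{BC}\langle d,b\rangle$ and $\mathrm{EX}\langle d,a\rangle\subseteq\mathrm{BC}\langle d,b\rangle$ holds if and only if $b\ge D/2$.*

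*Proof.* *The inclusions.* Choose a rational $a'\ge a$ with $\lfloor2a'\rfloor=D$. Suppose $M$ BC-learns $S=\mathrm{SUBSEQ}(A)$ with bound $a$. List all pairs $(S',t)$ with $S'$ closed. Discard a pair upon seeing a string in $A-S'$, or an output of $M$ after time $t$ that is not a DFA within distance $a'$ of $S'$.

Some pair $(S,t)$ is never discarded, so we find in the limit the first such surviving pair $(S',t')$. It satisfies $S\subseteq S'$ and $\rho_d(S,S')\le2a'$. The distance is an integer by Lemma 4.9, so it is at most $D$. Converging to $S'$ proves the inclusion in (1).

For (2), take the frame of Lemma 4.9 for $S'$ and $D$. The *score* of a cell is the largest $t$ such that its member with all exponents $t$ is a subsequence of a string of $A$ seen so far, or $0$ if there is none. The score of $P_i$ tends to infinity if $P_i\subseteq S$, and is bounded otherwise.

At each stage, among the coordinates where $x(S')$ is $1$, choose $D$ with the lowest scores, or all of them if there are fewer. Lower these coordinates to $1/2$, call the resulting vector $h$, and output $H_h$. Eventually the chosen coordinates include all those where $x(S)$ and $x(S')$ differ. From then on the error is at most $D/2$.

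*The separation in (1).* Suppose $b<D$, and let $X=\{1^{2D},1^D0^D,0^D1^D\}$. Its radius is at least $D$, so $\mathcal C_X\notin\mathrm{EX}\langle d,b\rangle$ by Lemma 5.2. Each member of $X$ has at most $D$ zeros. So the scoring procedure, applied to $1^{2D}$ in the frame of Section 4.4, puts $\mathcal C_X$ in $\mathrm{BC}\langle d,D/2\rangle\subseteq\mathrm{BC}\langle d,a\rangle$.

*The separation in (2).* Suppose $b<D/2$, and let $X=\{0^D,1^D\}$. Then $\mathcal C_X\in\mathrm{EX}\langle d,a\rangle$ by (3). Suppose $M$ BC-learns it with bound $b$.

Build $A$ in phases that alternately copy $W_{1^D}$ and $W_{0^D}$. A phase first copies all strings of some new length. It then continues until $M$ outputs a DFA at distance less than $D/2$ from the language being copied. Every phase ends, since otherwise $M$ would fail on a member of $\mathcal C_X$, by Observation 4.1.

The resulting $A$ is decidable, and $\mathrm{SUBSEQ}(A)=^*W_{1^D}$. But infinitely many outputs on $A$ are at distance less than $D/2$ from $W_{0^D}$, hence more than $D/2$ from $W_{1^D}$. This is a contradiction. ⊣

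## §6. Arbitrary error bounds

Let $f$ be any real-valued function with $f(n)\to\infty$. Define $\mathrm{EX}[f]$ by requiring the error set $E=H\triangle\mathrm{SUBSEQ}(A)$ of the final DFA to satisfy
$$\limsup_{n\to\infty}\#_E(n)/f(n)\le1.$$
Irregular bounds of polynomial size give nothing new.

**Proposition 6.1.** *Suppose $d\ge1$ is least such that $a=\liminf_n d!\,f(n)/n^d$ is finite. Then $\mathrm{EX}[f]=\mathrm{EX}\langle d,a\rangle$.*

*Proof.* The set $E$ is regular, so $\mu_d(E)$ is a limit. Hence the bound $f$ implies $\mu_d(E)\le a$. Conversely, if $0<\mu_d(E)\le a$, then $\limsup\#_E(n)/f(n)=\mu_d(E)/a\le1$. If $\mu_d(E)=0$, then $\#_E(n)=O(n^{d-1})$. This is $o(f(n))$, by the minimality of $d$ or, when $d=1$, because $f\to\infty$. ⊣

Beyond this range the alphabet matters.

**Theorem 6.2.** *Let $\Sigma=\{0,1\}$. As $f$ ranges over the functions tending to infinity for which $f(n)/2^n$ has a limit in $[0,\infty]$, the criteria $\mathrm{EX}[f]$ form a chain of order type $\omega^2+2$.*

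*Proof.* The functions covered by Proposition 6.1 give the chain of type $\omega^2$ from Section 5.1. Every level occurs: use $rn^d/d!$ for $r>0$ and $n^{d-1/2}$ for $r=0$. Every remaining $f$ grows faster than all polynomials, so $\mathrm{EX}[f]$ lies strictly above each of these levels. Let $\alpha=\lim f(n)/2^n$.

A closed $S\ne\Sigma^*$ has polynomial growth. Indeed, if $z\notin S$, then each member of $S$ has fewer than $2|z|$ runs. So $0\Sigma^*$ makes $(1+o(1))2^n$ errors against every closed set. If $\alpha\ge1$, then $\mathrm{EX}[f]$ therefore contains every class.

Suppose $\alpha<1$, and let $H$ be an acceptable final DFA. For large $n$ we have $\#_H(n)>2^n$ if $\mathrm{SUBSEQ}(A)=\Sigma^*$, and $\#_H(n)<2^n$ otherwise. At stage $n$, apply this test to the current conjecture and output $\Sigma^*$ or $\emptyset$ accordingly. The new learner converges and makes only polynomially many errors. Hence all the remaining $f$ with $\alpha<1$ give the same criterion.

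That criterion does not contain the class of all languages. By Lemma 4.2 with $S=\Sigma^*$, a learner for this class would converge to the same DFA on a finite language and on some $A$ with $\mathrm{SUBSEQ}(A)=^*\Sigma^*$. Adding the two error counts gives $2^{n+1}-O(1)\le(2\alpha+o(1))2^n$, which is false. ⊣

**Theorem 6.3.** *If $\{0,1,2\}\subseteq\Sigma$, then $\mathrm{EX}[\alpha2^n]\subsetneq\mathrm{EX}[\beta2^n]$ for all reals $0<\alpha<\beta$.*

*Proof.* List the empty string and the members of $\{0,1,2\}^*2$ as $u_1,u_2,\dots$, by nondecreasing length. Each set $V_j=\{u_1,\dots,u_j\}\{0,1\}^*$ is closed, since deleting a letter either preserves or shortens the prefix that ends at the last $2$.

The sets $u_k\{0,1\}^*$ are disjoint, and the $k$th has $(2^{1-|u_k|}+o(1))2^n$ strings of length at most $n$. These coefficients tend to $0$ and their sum diverges. So there are $i<j$ with
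$$2\alpha<\gamma:=\sum_{i<k\le j}2^{1-|u_k|}<2\beta.$$

Let $\mathcal A$ consist of all $A$ with $\mathrm{SUBSEQ}(A)=^*V_i$ or $\mathrm{SUBSEQ}(A)=^*V_j$. The single hypothesis $V_i\cup\{u_{i+1},\dots,u_j\}0\{0,1\}^*$ makes $(\gamma/2+o(1))2^n$ errors in both cases. Thus $\mathcal A\in\mathrm{EX}[\beta2^n]$.

By Lemma 4.2, a learner for $\mathcal A$ with bound $\alpha2^n$ would be $V_j$-locked at some segment. Continuing that segment with $V_i$ or with $V_j$ gives two members of $\mathcal A$ with the same final DFA. The triangle inequality then gives $\gamma\le2\alpha$, a contradiction. ⊣

## §7. Open questions

The number of radii below $a$ lies between $2^{\Omega(a)}$ and $2^{O(a\log a)}$. What is its true order of growth?

Proposition 5.5 confines $T(a,b)$ to two consecutive integers. Is there a closed form for it when $b\ge1/2$? By Proposition 5.8, teams that need several successful members do not reduce to Theorem 5.7 in the usual way, and their inclusion problem remains open.

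Finally, over $k\ge3$ letters there are intermediate scales $n^dj^n$ with $2\le j<k$. Theorem 6.3 treats the first of them. Does every change of the leading coefficient change the learning power at each of the others?
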